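# A Short Convergence Proof for a Decentralized Primal-Dual Proximal Algorithm for Constrained Composite Optimization over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we give a short proof of the convergence theorem of Feng, Ran, Meng, Tang, Ding and Li for their decentralized primal-dual proximal algorithm. The setting is theirs: convex composite costs, equality and box constraints, a connected graph, local stepsize bounds, and an iteration that has a fixed point. After the multipliers are rescaled, the stepsize bound says that each agent applies its proximal operator to a convex combination. One elementary inequality, used for the dual step and again for the primal step, then gives their Fejér inequality (with a misprinted metric corrected). It follows that the iterates converge to an optimal solution and that the squared fixed-point residual is $O(1/k)$, and even $o(1/k)$, at the last iterate.

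## 1. Introduction

In decentralized optimization, the agents of a network minimize a sum of private costs by exchanging data with their neighbors. Primal-dual proximal methods suit this task because they treat smooth terms, nonsmooth terms and constraints in separate steps. Their analysis usually joins these steps together again, and most of the effort goes into the terms that couple the primal and dual variables.

Shi et al. introduced the fixed-stepsize method EXTRA [1] and its proximal version PG-EXTRA [2]. Condat [3] and Vũ [4] treated sums of three functions with a linear operator. Latafat et al. [5] proposed the related method TriPD and proved a Fejér inequality for it in a block diagonal metric. Feng et al. [6] studied an edge-based algorithm of TriPD type for problems with local equality and box constraints. Their main result, [6] (Theorem 1), consists of a Fejér inequality, an $O(1/k)$ rate, and convergence to an optimal solution.

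Two kinds of proof are closest to ours. Latafat et al. [5] (Lemma II.4 and Theorem II.5) and Feng et al. [6] write the iteration with a triangular preconditioner, split it into symmetric and skew-symmetric parts, and transform the estimate through the correction step. Fercoq [7] (Lemma 2) gave the most direct proof that we know, for scalar stepsizes and with the primal and dual roles exchanged. He compares two arbitrary inputs, bounds the gradient terms by Young's inequality, and cancels three coupling terms. Both [5] and [7] allow a general linear operator. Dai and Yan [8] recently gave a short descent estimate for the Condat–Vũ method, but it uses a non-diagonal metric and is a different inequality.

This paper makes the following contributions:

1. We obtain the Fejér inequality of [6] by adding two instances of a single inequality between sums of squares. Unlike [5,6], the argument uses no preconditioner or operator decomposition. Unlike [7], it has no coupling terms to cancel, no Young's inequality for the gradient, and no expansion of the correction step.
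2. We read the stepsize condition as the positivity of one weight in a convex combination. The same weight shows that the remainder in the Fejér inequality is positive definite, without a Schur complement.
3. Under the hypotheses of [6], including the fixed point that its theorem refers to, we recover every conclusion of that theorem. The rate for the squared residual holds at the last iterate, with an explicit constant.

The contribution is the proof; the inequalities themselves are essentially those of [5,7]. We take from [7] the comparison of two arbitrary inputs. Using the slack in the stepsize condition as an extra coordinate is the device by which O'Connor and Vandenberghe [9] reduced the primal-dual hybrid gradient method to Douglas–Rachford splitting. Our rewriting is also related to Pierra's product space [10] and to the ADMM form of the Condat–Vũ method due to Bianchi et al. [11]. The reflected gradient step and the final Fejér argument are classical [12] (Chapters 4 and 5), and the $o(1/k)$ argument is that of Davis and Yin [13].

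*Organization:* Section 2 fixes the notation and the problem. Section 3 recalls the algorithm and rewrites it. Section 4 proves the theorem. Section 5, which the proof does not use, examines the hypotheses and the meaning of the rate. Section 6 concludes.

## 2. Preliminaries

This section collects the notation, three textbook facts, and the problem.

### 2.1. Graph Theory and Notations

The network is a graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,m\}$, and $\mathcal N_i$ is the set of neighbors of agent $i$. For $j\in\mathcal N_i$, put $C_{ij}=I$ if $i<j$ and $C_{ij}=-I$ if $i>j$. We write $\|x\|_P^2=x^\top Px$. A nonempty closed convex set $Z$ has indicator function $\delta_Z$, with conjugate $\delta_Z^*$, projection $\mathcal P_Z=\operatorname{prox}_{\delta_Z}$, and normal cone $\partial\delta_Z$.

Let $\phi$ be proper, closed and convex. We use the monotonicity of $\partial\phi$, the characterization of the proximal operator, and Moreau's decomposition [12]. The last two read

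$$
p=\operatorname{prox}_\phi(s)\iff s-p\in\partial\phi(p),\qquad
\operatorname{prox}_{c\delta_Z^*}(cs)=c\,(s-\mathcal P_Zs)\quad(c>0).\tag{1}
$$

When a computation is run on two inputs, $\Delta q=q-q'$ denotes the difference between the two values of a quantity $q$.

### 2.2. Decentralized Optimization Problem

Given closed boxes $\Omega_i\subset\mathbb R^n$ and affine sets $\mathcal A_i=\{\tilde x\mid A_i\tilde x=b_i\}$, the problem is

$$
\min_{\tilde x\in\mathbb R^n}\ \sum_{i=1}^m\big(f_i(\tilde x)+g_i(\tilde x)\big)\quad\text{s.t.}\quad \tilde x\in\Omega_i\cap\mathcal A_i,\quad i\in\mathcal V.\tag{2}
$$

**Assumption 1.**

(i) *Each $f_i:\mathbb R^n\to\mathbb R$ is convex and differentiable, and for some $\beta_i>0$ and all $p,q$,*

$$
\|\nabla f_i(p)-\nabla f_i(q)\|^2\le\beta_i\,(p-q)^\top\big(\nabla f_i(p)-\nabla f_i(q)\big).\tag{3}
$$

(ii) *Each $g_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and may be nonsmooth.*

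(iii) *Problem (2) has an optimal solution.*

(iv) *$\mathcal G$ is a connected undirected graph.*

Inequality (3) is the form in which [6] states the Lipschitz continuity of $\nabla f_i$.

## 3. Algorithm Reformulation

We recall the algorithm of [6] and then put all its multipliers on the same footing. A superscript $+$ marks the next iterate, and $\omega_{(i,j)}=\omega_{(j,i)}$ is the stepsize of an edge.

**Algorithm 1** ([6]). From arbitrary initial values, each agent $i$ repeats the following updates for all $j\in\mathcal N_i$:

$$
\begin{aligned}
\bar w_{ij}&=\tfrac12(w_{ij}+w_{ji})+\tfrac12\omega_{(i,j)}(C_{ij}x_i+C_{ji}x_j),\\
\bar u_i&=\operatorname{prox}_{\mu_i\delta^*_{\Omega_i}}(u_i+\mu_ix_i),\qquad
\bar v_i=\operatorname{prox}_{\sigma_i\delta^*_{\mathcal A_i}}(v_i+\sigma_ix_i),\\
x_i^+&=\operatorname{prox}_{\gamma_ig_i}\Big(x_i-\gamma_i\Big[\nabla f_i(x_i)+\bar u_i+\bar v_i+\sum_{j\in\mathcal N_i}C_{ij}\bar w_{ij}\Big]\Big),\\
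w_{ij}^+&=\bar w_{ij}+\omega_{(i,j)}C_{ij}(x_i^+-x_i),\\
u_i^+&=\bar u_i+\mu_i(x_i^+-x_i),\qquad v_i^+=\bar v_i+\sigma_i(x_i^+-x_i).
\end{aligned}
$$

With the stacked variable $U=\operatorname{col}(w,u,v,x)$, we write one iteration as $U^+=TU$.

**Assumption 2.** *(Stepsize conditions) All stepsizes are positive, and for every $i\in\mathcal V$,*

$$
\kappa_i:=\frac1{\gamma_i}-\frac{\beta_i}2-\mu_i-\sigma_i-\sum_{j\in\mathcal N_i}\omega_{(i,j)}>0.
$$

Agent $i$ holds one multiplier for each label $a\in\{\Omega,\mathcal A\}\cup\mathcal N_i$, and sums over $a$ run over these labels. Define the weights and scaled multipliers

$$
(c_{i\Omega},\,c_{i\mathcal A},\,c_{ij})=(\mu_i,\,\sigma_i,\,\omega_{(i,j)}),\qquad
(z_{i\Omega},\,z_{i\mathcal A},\,z_{ij})=\Big(\frac{u_i}{\mu_i},\,\frac{v_i}{\sigma_i},\,\frac{C_{ij}w_{ij}}{\omega_{(i,j)}}\Big),
$$

and define $\bar z_{ia}$ and $z_{ia}^+$ in the same way. Every constraint has the form $\xi\in Z$, with a multiplier $\zeta$:

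| Constraint | $\xi$ | $\zeta$ | $Z$ | Weight |
|---|---|---|---|---|
| box of agent $i$ | $x_i$ | $z_{i\Omega}$ | $\Omega_i$ | $c_{i\Omega}$ |
| equality of agent $i$ | $x_i$ | $z_{i\mathcal A}$ | $\mathcal A_i$ | $c_{i\mathcal A}$ |
| edge $(i,j)$ | $(x_i,x_j)$ | $(z_{ij},z_{ji})$ | $\{(p,p)\mid p\in\mathbb R^n\}$ | $c_{ij}=c_{ji}$ |

Each pair $(i,a)$ belongs to exactly one constraint. With

$$
t_{ia}=x_i-\bar z_{ia},\qquad r_i=x_i-\frac2{\beta_i}\nabla f_i(x_i),
$$

Algorithm 1 becomes

$$
\bar\zeta=(I-\mathcal P_Z)(\xi+\zeta)=\operatorname{prox}_{\delta_Z^*}(\xi+\zeta)\quad\text{for every constraint},\tag{4a}
$$

$$
x_i^+=\operatorname{prox}_{\gamma_ig_i}\Big(\gamma_i\kappa_i\,x_i+\frac{\gamma_i\beta_i}2\,r_i+\sum_a\gamma_ic_{ia}\,t_{ia}\Big),\tag{4b}
$$

$$
z_{ia}^+=x_i^+-t_{ia}.\tag{4c}
$$

For boxes and equalities, (4a) follows from (1). For an edge, multiplying the update of $\bar w_{ij}$ by $C_{ij}/\omega_{(i,j)}$ gives $\bar z_{ij}=\frac12[(x_i+z_{ij})-(x_j+z_{ji})]$, which is (4a). Equations (4b) and (4c) follow by substitution.

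By the definition of $\kappa_i$, the weights in (4b) sum to one. Assumption 2 says that they are all positive.

## 4. Convergence Analysis

We first write the two quadratic forms of the theorem as sums of squares. Three lemmas then lead to the result.

Let $W=\operatorname{blkdiag}\{\omega_{(i,j)}I_{2n}\}$, and let $M,\Sigma,\Gamma,B$ be block diagonal with blocks $\mu_iI_n$, $\sigma_iI_n$, $\gamma_iI_n$, $\beta_iI_n$, respectively. Let $Nx$ stack the pairs $(C_{ij}x_i,C_{ji}x_j)$ over the edges. Set

$$
T_S=\operatorname{blkdiag}\{W^{-1},M^{-1},\Sigma^{-1},\Gamma^{-1}\},\qquad
R=\begin{bmatrix}W^{-1}&0&0&-N\\0&M^{-1}&0&-I\\0&0&\Sigma^{-1}&-I\\-N^\top&-I&-I&\Gamma^{-1}-\frac12B\end{bmatrix}.
$$

The matrix $R$ is the one written $2(T_{\tilde P}-\tilde B)-T_S$ in [6]. The definition of $T_S$ printed there omits the inverses. This is a misprint, since Equation (13) of [6] needs them to reproduce the algorithm; see also Example 3.

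Since $w^\top Nx+u^\top x+v^\top x=\sum_{i,a}c_{ia}z_{ia}^\top x_i$, the two forms are

$$
\|U\|_{T_S}^2=\sum_i\Big(\frac1{\gamma_i}\|x_i\|^2+\sum_ac_{ia}\|z_{ia}\|^2\Big),\qquad
\|U\|_R^2=\sum_i\Big(\kappa_i\|x_i\|^2+\sum_ac_{ia}\|z_{ia}-x_i\|^2\Big).\tag{5}
$$

**Lemma 1.** *(Optimality) Under Assumptions 1 and 2, if $TU=U$, then $x_1=\dots=x_m$, and this common value solves Problem (2).*

**Proof.** By (4c), $TU=U$ holds exactly when $x^+=x$ and $\bar z=z$. By (4a), $\bar\zeta=\zeta$ means $\xi=\mathcal P_Z(\xi+\zeta)$, that is, $\zeta\in\partial\delta_Z(\xi)$. Applying (1) also to (4b), we see that $U$ is a fixed point if and only if, for all $i$ and all $j\in\mathcal N_i$,

$$
\begin{gathered}
z_{i\Omega}\in\partial\delta_{\Omega_i}(x_i),\qquad z_{i\mathcal A}\in\partial\delta_{\mathcal A_i}(x_i),\qquad x_i=x_j,\qquad z_{ij}=-z_{ji},\\
0\in\nabla f_i(x_i)+\partial g_i(x_i)+\sum_ac_{ia}z_{ia}.
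\end{gathered}\tag{6}
$$

As $\mathcal G$ is connected, all $x_i$ equal one point $\tilde x$. When the last inclusion is summed over $i$, the edge terms cancel and leave

$$
0\in\sum_i\big(\nabla f_i+\partial g_i+\partial\delta_{\Omega_i}+\partial\delta_{\mathcal A_i}\big)(\tilde x).\tag{7}
$$

A sum of subgradients is a subgradient of the sum, so $\tilde x$ solves (2). $\square$

The next lemma is the firm nonexpansiveness of the proximal operator, written for an argument that is a weighted sum.

**Lemma 2.** *Let $\phi$ be proper, closed and convex, and let $\theta_1,\dots,\theta_L$ be real numbers with sum $\theta$. Any two evaluations of $p=\operatorname{prox}_\phi(\sum_l\theta_ls_l)$ satisfy*

$$
(2-\theta)\|\Delta p\|^2+\sum_l\theta_l\|\Delta(s_l-p)\|^2\le\sum_l\theta_l\|\Delta s_l\|^2.
$$

**Proof.** The right side minus the left side equals $2(\Delta p)^\top\Delta(\sum_l\theta_ls_l-p)$. This is nonnegative because $\sum_l\theta_ls_l-p\in\partial\phi(p)$ and $\partial\phi$ is monotone. $\square$

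**Lemma 3.** *Under Assumptions 1 and 2, any two inputs $U,U'$ of $T$ satisfy*

$$
\|\Delta U^+\|_{T_S}^2+\|\Delta(U^+-U)\|_R^2\le\|\Delta U\|_{T_S}^2.\tag{8}
$$

**Proof.** Apply Lemma 2 to (4a), with the points $\xi,\zeta$ and $\theta_1=\theta_2=1$. Multiplying by the weight of the constraint and summing over all constraints gives

$$
\sum_{i,a}c_{ia}\Big(\|\Delta t_{ia}\|^2+\|\Delta(\bar z_{ia}-z_{ia})\|^2\Big)\le\sum_{i,a}c_{ia}\Big(\|\Delta x_i\|^2+\|\Delta z_{ia}\|^2\Big).\tag{9}
$$

Apply Lemma 2 to (4b), where $\theta=1$, and divide by $\gamma_i$. Here $t_{ia}-x_i^+=-z_{ia}^+$ by (4c), and $\|\Delta r_i\|^2\le\|\Delta x_i\|^2$ is just (3) once the square is expanded. Dropping the term $\frac{\beta_i}2\|\Delta(r_i-x_i^+)\|^2$ on the left, we get

$$
\frac1{\gamma_i}\|\Delta x_i^+\|^2+\sum_ac_{ia}\|\Delta z_{ia}^+\|^2+\kappa_i\|\Delta(x_i^+-x_i)\|^2
\le\Big(\kappa_i+\frac{\beta_i}2\Big)\|\Delta x_i\|^2+\sum_ac_{ia}\|\Delta t_{ia}\|^2.\tag{10}
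$$

Sum (10) over $i$ and add (9). The terms in $t_{ia}$ drop out, and the coefficients of $\|\Delta x_i\|^2$ add up to $1/\gamma_i$. Since $\bar z_{ia}-z_{ia}=(z_{ia}^+-z_{ia})-(x_i^+-x_i)$, the result is (8) by (5). $\square$

We can now prove the theorem of [6].

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $U^*$ be any fixed point of $T$, and let $U^{k+1}=TU^k$ with $U^0$ arbitrary. Put $\lambda=\frac13\min_i\gamma_i\kappa_i>0$ and $e_k=\|U^{k+1}-U^k\|_{T_S}^2$.*

(i) *We have $R\succeq\lambda T_S\succ0$, and for all $k\ge0$,*

$$
\|U^{k+1}-U^*\|_{T_S}^2-\|U^k-U^*\|_{T_S}^2\le-\|U^{k+1}-U^k\|_R^2.\tag{11}
$$

(ii) *We have $e_k=o(1/k)$, and for all $k\ge0$,*

$$
e_k\le\frac1{k+1}\sum_{l=0}^ke_l\le\frac{\|U^0-U^*\|_{T_S}^2}{\lambda\,(k+1)}.\tag{12}
$$

(iii) *The sequence $(U^k)$ converges to a fixed point of $T$, and all the sequences $(x_i^k)$ converge to the same optimal solution of Problem (2).*

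**Proof.** (i) Inequality (11) is (8) for the inputs $U^k,U^*$. By (5), $R$ is positive definite. For the explicit constant, use $\|z_{ia}\|^2\le2\|z_{ia}-x_i\|^2+2\|x_i\|^2$, $\sum_ac_{ia}<1/\gamma_i$ and $\gamma_i\kappa_i<1$:

$$
\|U\|_{T_S}^2\le\sum_i\Big(\frac3{\gamma_i}\|x_i\|^2+2\sum_ac_{ia}\|z_{ia}-x_i\|^2\Big)\le\frac1\lambda\|U\|_R^2.
$$

(ii) Summing (11) gives $\lambda\sum_{l\ge0}e_l\le\|U^0-U^*\|_{T_S}^2$. By (8), $T$ is nonexpansive in $\|\cdot\|_{T_S}$, so $e_{k+1}\le e_k$. These two facts give (12), and also $\frac k2e_k\le\sum_{l\ge k/2}e_l\to0$.

(iii) By (11), $(U^k)$ is bounded, so a subsequence converges to some $U^\infty$. Since $T$ is continuous and $e_k\to0$, we have $TU^\infty=U^\infty$. Hence (11) applies with $U^*=U^\infty$. The distance $\|U^k-U^\infty\|_{T_S}$ is therefore nonincreasing and tends to zero along a subsequence, so $U^k\to U^\infty$. Lemma 1 completes the proof. $\square$

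**Remark 1.** The statement in [6] does not name the quantity that has rate $O(1/k)$. Its proof appeals to [1], where summability of the squared increments gives $O(1/k)$ for their running average and $o(1/k)$ for their running minimum (Proposition 3.4 and Theorem 3.5 there). Part (ii) contains both statements. By equivalence of norms, the same orders hold in $\|\cdot\|_R$.

## 5. Discussion and Examples

Theorem 1, like the theorem in [6], presupposes a fixed point. This section shows that one exists under the usual qualification, and then gives three examples that delimit the statement.

**Proposition 1.** *Let Assumptions 1 and 2 hold. Suppose that some point of $\bigcap_i(\Omega_i\cap\mathcal A_i)$ lies in the relative interior of every $\operatorname{dom}g_i$, as is automatic when all $g_i$ are real-valued. Then $T$ has a fixed point.*

**Proof.** We use the sum rule [14] (Theorem 23.8). It states that the subdifferential of a finite sum of proper convex functions is the sum of their subdifferentials, provided that the domains of the polyhedral summands and the relative interiors of the other domains have a common point.

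Boxes and affine sets are polyhedral, so an optimal solution $\tilde x$ satisfies (7). Choose $d_i\in\partial g_i(\tilde x)$, $u_i\in\partial\delta_{\Omega_i}(\tilde x)$ and $v_i\in\partial\delta_{\mathcal A_i}(\tilde x)$ such that the vectors $q_i=\nabla f_i(\tilde x)+d_i+u_i+v_i$ sum to zero. For each $i\ne1$, send the amount $-q_i$ along a path from agent $i$ to agent $1$. The total flow satisfies $y_{ij}=-y_{ji}$ and $\sum_{j\in\mathcal N_i}y_{ij}=-q_i$ for every $i$. Then $x_i=\tilde x$, $z_{i\Omega}=u_i/\mu_i$, $z_{i\mathcal A}=v_i/\sigma_i$ and $z_{ij}=y_{ij}/c_{ij}$ satisfy (6). $\square$

In the examples, $m=n=1$, the agent index is omitted, and the stepsizes satisfy Assumption 2.

**Example 1.** *(A fixed point must be assumed.)* Take $f=0$, $\Omega=[-1,1]$, $\mathcal A=\{0\}$, and $g(s)=-\sqrt s$ with domain $[0,\infty)$. Assumption 1 holds, with solution $0$. Since $\partial g(0)=\emptyset$, the system (6) has no solution. Thus $T$ has no fixed point, and since $T$ is continuous, $(U^k)$ cannot converge.

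**Example 2.** *(The rate does not apply to the distance to the solution.)* Take $g=0$, $\Omega=[-2,2]$ and $\mathcal A=\mathbb R$. Let $f'(s)=s^5$ for $|s|\le1$ and $f'(s)=\operatorname{sign}s$ otherwise, with $\beta=5$. The only fixed point is $U^*=0$.

Start from $x^0=1$ and $u^0=v^0=0$. By induction, $\bar z^k=0$ and $x^{k+1}=x^k-\gamma(x^k)^5\in(0,1]$, because the next argument in (4a) is $2x^{k+1}-x^k\in\Omega$. Hence $x^k\to0$ and $(x^{k+1})^{-4}-(x^k)^{-4}\to4\gamma$, so $x^k\sim(4\gamma k)^{-1/4}$. Neither $\|U^k-U^*\|$ nor its square is $O(1/k)$.

**Example 3.** *(The inverses in $T_S$ are needed.)* With the data of Example 2, start from $u^0=\mu$ and $v^0=x^0=0$. Then $U^1=0$. With $T_S$ as printed in [6], the Fejér inequality stated there would read $-\mu^3\le-(2/\mu-\mu)\mu^2$, which is false for $\mu<1$.

## 6. Conclusions

This paper has reproved the convergence theorem of [6] under its convexity, connectivity and stepsize assumptions, given a fixed point of the iteration. In scaled variables, the dual step applies a proximal operator to a sum of two points, and the primal step applies one to a convex combination. Up to sign, the new multipliers are the differences between the points $t_{ia}$ of that combination and its proximal image. Lemma 2 therefore covers the whole iteration, and its two instances add up to the Fejér inequality. It would be of interest to see whether the same reading shortens the analysis of asynchronous variants.
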